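# Deciding Idealness for Infinite Families of Binary Programs with Application to Graphs of Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm that decides whether a formulation is ideal for all instance sizes and all values of its parameters at once. It applies whenever the solutions and the inequalities are described by finite automata on words or trees and the dimension of the relaxation is known. The inequalities may be exponentially many and may have unbounded support. The underlying theorem is that the ideal instances of a valid formulation of this kind form a computable regular language. As a consequence, convex hull conjectures written in monadic second-order logic can be decided over all graphs of a given treewidth, and t-perfect graphs of bounded clique-width can be recognized in cubic time. We also test an explicit binary program of treewidth $k$ for idealness in time $2^{O(k^2)}$ times a polynomial. The problem for families becomes undecidable if either the dimension or the finite-state description of the solutions is dropped.

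**Keywords:** Integer Programming, Ideal Formulation, Automated Proof, Tree Automata, Treewidth.

## 1 Introduction

A formulation is *ideal* if its continuous relaxation is the convex hull of its feasible solutions. Most theorems about idealness concern infinitely many programs. Jeroslow [12] describes the parity polytope in every dimension. Lee, Leung, and Margot [17] describe the min-up/min-down polytope for every time horizon. Boulala and Uhry [2] describe the stable set polytope of every series-parallel graph. A conjecture of this kind can be tested by computer on small instances, but the passage to all instances has required a separate argument for each family.

Fravel and Hildebrand [9] propose to automate idealness proofs. They search for a fractional extreme point with an auxiliary optimization problem, which is nonconvex when the data are parametric. They apply it numerically to formulations for packing two rectangles adapted from [11]. Each run treats a program with a fixed number of variables.

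We show that the quantifier over instances can be automated as well, exactly and together with the quantifier over the data. Each of the three theorems above, with fixed up and down times in the second, is a single input to our algorithm. The algorithm never examines a fractional point. It uses only the dimension and the record of which inequalities are tight at which solutions.

### 1.1 Literature

Recognizing integral polyhedra is coNP-complete [23], as is recognizing ideal 0/1 matrices [8]. The recognition of t-perfect graphs is polynomial for claw-free graphs [3]. We know of no earlier polynomial algorithm for these problems under a treewidth bound, and of no earlier decision procedure for idealness over a general class of infinite families.

Dynamic programs yield ideal *extended* formulations [19]. Kolman, Koutecký, and Tiwary [14] obtain one of linear size for every problem definable in monadic second-order logic (MSO) on graphs of bounded treewidth. These results construct a new formulation but do not say whether a given one is ideal. That requires testing whether a polyhedron lies in the projection of another, which is coNP-hard in general [10]. Margot [18] and Conforti and Pashkovich [6] study when gluing polytopes preserves a linear description. Section 5 borrows their idea of following the projections of faces.

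Our geometric starting point is the work of Joswig and Ziegler [13]. They show that incidences and dimension determine whether a list of vertices and facets is complete. Proposition 1 is a variant of their criterion, with homology replaced by conditions on a lattice. Lemma 1 is the standard potential argument for shortest paths; see Krob [16] for its counterpart for weighted automata. The new work is to show that a finite automaton can verify the criterion, although the lattice has exponential size and unbounded height.

### 1.2 Regular Families of Formulations

A *tree* $t$ is finite, rooted, and ordered. Each node $v$ has at most two children and carries a letter $t_v$ from a finite alphabet. Paths model time-indexed problems. A *labelling* of $t$ gives each node a further letter from a finite alphabet, so a labelled tree is again a tree.

A set of trees is *regular* if a finite bottom-up tree automaton accepts it. We use the following classical facts [5, 26]. A set is regular if and only if it is definable in MSO, which allows quantification over nodes and labellings. The translations in both directions are effective, automata can be determinized, and emptiness is decidable.

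**A Regular Family (RF)** consists of the following.

- A regular set $\mathcal T$ of *instances*. Each node $v$ of $t\in\mathcal T$ carries a vector $z_v$ of variables, whose length is determined by $t_v$.
- A regular set of labelled trees $(t,y)$. The labellings $y$ form the set $S(t)$ of *solutions*, and $y$ represents the point with $z_v=p(t_v,y_v;\theta)$.
- A regular set of labelled trees $(t,r)$. The labellings $r$ form the set $R(t)$ of *rows*, and $r$ represents the inequality
$$\sum_{v}\big(a(t_v,r_v;\theta)^\top z_v+b(t_v,r_v;\theta)\big)\ \ge\ 0.$$

Here $p$, $a$, and $b$ are finite tables of rational polynomials in a vector $\theta$ of real parameters, which may be absent. An equation is a pair of rows. Let $P(t,\theta)$ be the polyhedron defined by the rows and $Q(t,\theta)$ the convex hull of the solutions. The instance is *ideal* if $P(t,\theta)=Q(t,\theta)$.

For the parity polytope, $t$ is a path and $y$ is a 0/1 labelling with an even number of ones. Apart from the bounds, the rows are
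$$\sum_{v:\,r_v=0}z_v+\sum_{v:\,r_v=1}(1-z_v)-1\ge0,$$
where $r$ has an odd number of ones. The constant is charged to a marked root.

Often $S(t)$ need not be supplied. Suppose that there are no parameters and that each row has a bounded number of nonzero terms. Then feasibility of a point with entries in a fixed finite set is expressible in MSO. This covers all such pure binary programs. It also covers uniformly bounded continuous variables, provided their columns are totally unimodular and the data are integral.

A *count* is a function $\delta(t)$ that is a fixed integer combination of the numbers of nodes satisfying given MSO formulas. Constants and the number of variables are counts. We call an instance *$\delta$-ideal* if it is ideal and $\dim P(t,\theta)=\delta(t)$.

### 1.3 Contributions

We prove the following.

- For a regular family of known dimension, idealness for all instances and all parameter values is decidable. If the rows are valid, the ideal instances form a computable regular set.
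- Formulations on graphs that are definable in counting MSO can be verified over all graphs of a given width. This gives fixed-parameter recognition algorithms for t-perfect graphs, h-perfect graphs, and ideal matrices.
- An explicit binary program with arbitrary rational data and treewidth $k$ can be tested in time $2^{O(k^2)}$ times a polynomial, with no assumption on its dimension.
- The first result fails if we drop either the dimension or the regular set of solutions.

### 1.4 Outline

Section 2 states the results. Section 3 gives a combinatorial test for idealness, and Section 4 converts it into an automaton. Section 5 treats explicit programs, and Section 6 lists open questions. The appendix contains the undecidability and hardness proofs.

## 2 Decision Problems for Idealness

### 2.1 All Sizes and All Parameter Values

**The Family Idealness Problem (FIP)**

**Input:** A regular family, a semialgebraic set $\Theta$ defined over $\mathbb Q$, and a count $\delta$ such that $\dim P(t,\theta)\le\delta(t)$ for all $t\in\mathcal T$ and $\theta\in\Theta$.

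**Output:** Whether every instance is $\delta$-ideal for every $\theta\in\Theta$.

The hypothesis on $\delta$ holds automatically when $\delta$ is the number of variables. If the model has equations, one subtracts their rank, provided this is a count. When $\delta$ is the true dimension, FIP asks precisely whether the family is ideal.

**Theorem 1.** *FIP is decidable. More precisely, from its input one can compute:*

1. *the set $\Theta_{\rm val}$ of those $\theta\in\Theta$ with $Q(t,\theta)\subseteq P(t,\theta)$ for all $t\in\mathcal T$, partitioned into finitely many semialgebraic sets $\Theta_i$; and*
2. *for each $i$, a tree automaton that, for every $\theta\in\Theta_i$, accepts exactly the $\delta$-ideal instances.*

The proof is in Section 4.4. The theorem shows that testing small instances does amount to a proof, once the tests go far enough.

**Corollary 1.** *One can compute $N_0$ such that, for every $\theta\in\Theta_{\rm val}$, all instances are $\delta$-ideal as soon as those with at most $N_0$ nodes are. If the instances are paths over one letter, then for each such $\theta$ the set of $\delta$-ideal horizons is eventually periodic.*

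*Proof.* For each automaton that rejects some instance, find one such instance, and let $N_0$ bound their sizes. A regular language over one letter is eventually periodic. ∎

### 2.2 Formulations on Graphs

Counting MSO (CMSO) on vertex-coloured graphs quantifies over sets of vertices and edges and can test cardinalities modulo fixed integers.

**A Definable Formulation (DF)** has a variable for each element of a CMSO-definable set of vertices and edges. Its solutions are the incidence vectors of the subsets satisfying a CMSO formula. Its rows come from finitely many schemes
$$\sum_{j=1}^q\big(a_j\,z(X_j)+b_j|X_j|\big)+c\ \ge\ 0\qquad\forall\,(X_1,\dots,X_q)\text{ satisfying }\psi .$$
Here $\psi$ is a CMSO formula, the constants are rational, and $z(X)$ is the sum of the variables in $X$. Clique, odd-cycle, blossom, cut, and subtour elimination inequalities all have this form.

Counts on graphs are defined as on trees, using CMSO formulas. *Width* means treewidth. If no variable or formula uses edges other than through adjacency, it may instead mean clique-width.

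**Theorem 2.** *Consider a definable formulation, a CMSO-definable class $\mathcal G$, and a count $\delta$ with $\dim P(G)\le\delta(G)$ for all $G\in\mathcal G$.*

1. *Given these and $k$, one can decide whether every $G\in\mathcal G$ of width at most $k$ is $\delta$-ideal.*
2. *Suppose that the rows are valid on $\mathcal G$. Then a graph in $\mathcal G$ with $n$ vertices and width $k$ can be tested for $\delta$-idealness in time $g(k)n^3$, with $g$ computable. One can also decide whether all $\delta$-ideal graphs in $\mathcal G$ of width at most $k$ satisfy a given CMSO sentence.*

The proof is in Section 4.5.

A graph is *t-perfect* if its stable set polytope is described by the bounds, the edge inequalities, and the inequalities $2z(X)\le|X|-1$ for induced odd cycles $X$. It is *h-perfect* if this holds after adding the clique inequalities. These relaxations are definable and full-dimensional. So is $\{z\in[0,1]^n:Az\ge\mathbf 1\}$ when $A$ is a 0/1 matrix with at least two ones per row, viewed as its bipartite incidence graph. Theorem 2 therefore gives the following.

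**Corollary 2.** *Recognizing t-perfect graphs, h-perfect graphs, and ideal matrices of this kind is fixed-parameter tractable in clique-width. Given $k$, it is decidable whether every t-perfect graph of clique-width at most $k$ is 4-colourable.*

Without the width bound, the last question is due to Shepherd; see [4].

### 2.3 Explicit Programs

The treewidth of a program is that of the graph joining two variables whenever they occur in a common row.

**Theorem 3.** *Given a rational system $Az\ge b$ of treewidth $k$ and encoding length $\ell$, one can decide whether $P=\{z\in[0,1]^n:Az\ge b\}$ is integral in time $2^{O(k^2)}\ell^{O(1)}$.*

The proof is in Section 5.

### 2.4 Limits of Automation

A mixed-binary program with a bounded relaxation is ideal if its binary variables are integral at every vertex. A family indexed by a horizon $T$ is *time-invariant* if the same rows join every two consecutive periods, apart from fixed rows on the first and last periods.

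**Theorem 4.**

1. *Without the dimension, it is undecidable whether all instances of a regular family of pure binary programs on paths are ideal.*
2. *It is undecidable whether a time-invariant mixed-binary program is ideal for all $T\ge1$. This holds with one binary variable and with relaxations that are polytopes of known dimension $mT+1$.*
3. *Deciding whether an explicit mixed-binary program is ideal is coNP-hard, even with one binary variable and treewidth one.*

The proof is in Appendix A. The rows in part 2 are regular, so the only missing hypothesis of Theorem 1 is the regular set of solutions.

## 3 A Combinatorial Test for Idealness

Let $P$ be defined by finitely many rows. Let $S$ be a finite family of points of $P$, possibly with repetitions, and let $Q$ be its convex hull.

A subset of $S$ is *closed* if it is empty or consists of all members of $S$ at which every row of some set is tight. A closed set consists of the members of $S$ in a face of $Q$, and that face is its convex hull. We identify the two. Let $\rho+1$ be the largest number of nonempty closed sets in a chain. Then, with $\dim\emptyset=-1$,
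$$\rho\ \le\ \dim Q\ \le\ \dim P. \tag{1}$$

A *broken diamond* is a triple $X\subsetneq Y\subsetneq Z$ of closed sets such that $Y$ is the only closed set strictly between $X$ and $Z$. For example, the edge formulation for stable sets of a triangle has the broken diamond $\{e_1,e_2\}\subset\{0,e_1,e_2\}\subset S$. The missing face is $\{e_1,e_2,e_3\}$.

**Proposition 1** (cf. [13]). *We have $P=Q$ if and only if $\rho=\dim P$ and there is no broken diamond.*

*Proof.* If $P=Q$, then every face is closed and so $\rho=\dim P$. Between two nested faces whose dimensions differ by at least two there are at least two other faces. Hence no diamond is broken.

Conversely, suppose that both conditions hold, and let $d=\rho$. By (1), $P$ and $Q$ have the same affine hull, which settles the case $d\le0$. For $d\ge1$, there is a flag
$$\emptyset=F_{-1}\subset F_0\subset\dots\subset F_d=Q$$
of closed faces with $\dim F_i=i$. For $0\le i<d$, exactly one face other than $F_i$ lies strictly between $F_{i-1}$ and $F_{i+1}$. That face is closed, since no diamond is broken. Exchanging it for $F_i$ gives another flag of closed faces.

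Any two flags of a polytope are connected by such exchanges [21]. Thus every face of $Q$ is closed, and in particular every facet is induced by a row. Since the affine hulls agree, $P\subseteq Q$. ∎

The test already removes the nonconvexity from the parametric problem of [9] when no parameter multiplies a continuous variable and the dimension is constant. The first condition holds for the unary rectangle packing formulations studied there.

**Corollary 3.** *Let*
$$P(\theta)=\{(x,u):Ax+B(\theta)u\ge b(\theta),\ \mathbf 0\le u\le\mathbf 1\},$$
*where $u$ is to be binary, $A$ is rational, and $B,b$ are rational affine functions. Let $\Theta$ be given by weak or strict rational linear inequalities. Suppose that the $P(\theta)$, $\theta\in\Theta$, are nonempty polytopes of one dimension.*

*Then idealness is constant on each cell, within $\Theta$, of a computable hyperplane arrangement. Under these assumptions, idealness for all $\theta\in\Theta$ is in coNP.*

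*Proof.* The matrix $A$ has full column rank. For each binary $u$ and each row basis $J$ of $A$, consider the point with
$$x=A_J^{-1}\big(b_J(\theta)-B_J(\theta)u\big).$$
The feasible points among these include every vertex of $P(\theta)$ with binary $u$. Hence $P(\theta)$ is ideal exactly when it is their convex hull.

The slack of each row at each such point is affine in $\theta$. The signs of these slacks determine which points are feasible and which rows are tight at them. By Proposition 1, they determine idealness.

Each of these affine functions has polynomial encoding length. Every cell that meets $\Theta$ therefore does so at a rational point of polynomial length [25, Chapter 10]. Such a point, together with a fractional vertex, certifies failure. ∎

## 4 Automating the Test

Fix an input to FIP. We add to every $R(t)$ a row that is always slack, using a new letter with $a=0$ and $b=1$. The empty set is then cut out by a row, like the other closed sets.

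### 4.1 Validity and Tightness

For a real weight vector $w$ on an alphabet and a tree $s$, write $w(s)=\sum_v w(s_v)$.

**Lemma 1.** *Let $\mathcal L$ be accepted by a given deterministic automaton, and let $K=\{w:w(s)\ge0\ \ \forall s\in\mathcal L\}$.*

1. *$K$ is a computable rational polyhedral cone.*
2. *Vectors in the relative interior of the same face of $K$ vanish on the same trees of $\mathcal L$.*
3. *Given a rational $w\in K$, one can mark transitions and final states so that $s\in\mathcal L$ has $w(s)>0$ exactly when its run uses a marked transition or ends in a marked state. In particular, $\{s\in\mathcal L:w(s)=0\}$ is effectively regular.*

*Proof.* Delete all states and transitions that occur in no accepting run. Let $\pi$ be a real function on the states. For a transition $\tau$ with letter $\sigma$, inputs $q_1,\dots,q_j$ $(j\le2)$, and output $q$, put
$$\hat w(\tau)=w(\sigma)+\pi(q_1)+\dots+\pi(q_j)-\pi(q).$$
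Summing over the accepting run $(\tau_v)$ of $s$ gives
$$w(s)=\pi(q_{\rm root})+\sum_v\hat w(\tau_v). \tag{2}$$
So $w\in K$ if some $\pi$ has $\hat w\ge0$ on all transitions and $\pi\ge0$ on all final states.

Conversely, let $w\in K$, and let $\pi(q)$ be the infimum of the weights of the trees that evaluate to $q$. One fixed context completes all these trees to members of $\mathcal L$, so the infimum is finite. This $\pi$ satisfies the required inequalities. Thus $K$ is the projection of an explicit rational polyhedral cone, which proves part 1.

Each $s\in\mathcal L$ gives a valid inequality for $K$. Such an inequality is tight at a relative interior point of a face only if it is tight on the whole face. This proves part 2.

For part 3, find a feasible rational $\pi$ by linear programming. Mark the transitions with $\hat w>0$ and the final states with $\pi>0$, and apply (2). ∎

Apply the lemma to the regular set of triples $(t,y,r)$ with $t\in\mathcal T$, $y\in S(t)$, and $r\in R(t)$. From now on $K$ denotes its cone. The slack of $r$ at $y$ is the weight of the triple under
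$$w_\theta(t_v,y_v,r_v)=a(t_v,r_v;\theta)^\top p(t_v,y_v;\theta)+b(t_v,r_v;\theta).$$
Hence $\Theta_{\rm val}=\{\theta\in\Theta:w_\theta\in K\}$. It is partitioned by the semialgebraic sets
$$\Theta_F=\{\theta\in\Theta:w_\theta\in\operatorname{relint}F\},\qquad F\text{ a face of }K.$$
We discard the empty ones, using the decidability of the theory of the reals.

Fix a remaining face $F$ and a rational $w\in\operatorname{relint}F$. By Lemma 1, $w$ determines which rows are tight at which solutions for all $\theta\in\Theta_F$. The closed sets and the number $\rho(t)$ are therefore independent of $\theta\in\Theta_F$. By (1),
$$\rho(t)\ \le\ \dim P(t,\theta)\ \le\ \delta(t)\qquad\forall\,t\in\mathcal T,\ \theta\in\Theta_F. \tag{3}$$

We now put tightness in a local form. Take deterministic automata for the solutions and for the rows, both restricted to $\mathcal T$. Identify each solution and each row with its accepting run.

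An *$S$-cell at $v$* is a pair $(v,\tau)$, where $\tau$ is a transition of the solution automaton such that:

- its letter has first component $t_v$;
- it has one input for each child of $v$; and
- its output is final if $v$ is the root.

Two $S$-cells at a node and one of its children are *compatible* if the output of the child is the corresponding input of the parent. A solution is exactly a choice of one $S$-cell at each node, compatible along every edge. Define *$R$-cells* in the same way for rows.

Apply Lemma 1(3) to the product of the two automata. An $S$-cell and an $R$-cell at the same node *conflict* if their product transition is marked, or if the node is the root and their product output is marked. Then
$$r\text{ is slack at }y\quad\Longleftrightarrow\quad y\text{ and }r\text{ use conflicting cells at some node.} \tag{4}$$

### 4.2 Broken Diamonds

A closed set may be defined by exponentially many rows, and MSO cannot quantify over sets of rows. Property (4) removes this obstacle.

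**Lemma 2.** *The instances with no broken diamond form an effectively regular set.*

*Proof.* For a set $U$ of $S$-cells, let $S[U]$ be the set of solutions that use only cells of $U$. There are boundedly many cells at each node, so $U$ is a labelling.

By (4), the closed set defined by a set $I$ of rows is $S[U]$, where $U$ consists of the $S$-cells that conflict with no cell used by a row of $I$. So every closed set has the form $S[U]$. Moreover, $S[U]$ is closed exactly when, for every solution $y\notin S[U]$, some row is slack at $y$ and tight on $S[U]$.

This condition and the inclusion $S[U]\subseteq S[U']$ quantify only over nodes and labellings. The existence of a broken diamond is therefore an MSO sentence. ∎

### 4.3 The Longest Chain

A longest chain has unboundedly many members, so it cannot be stored in one labelling. We show that a bounded amount of information at each node still certifies its length.

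A *staircase* of length $m$ is a sequence $(y^1,r^1),\dots,(y^m,r^m)$ of solutions and rows such that $r^i$ is slack at $y^i$ and tight at $y^j$ for all $j>i$.

The longest staircase has length $\rho(t)+1$. Indeed, given closed sets $X_1\supsetneq\dots\supsetneq X_{m+1}=\emptyset$, choose $y^i\in X_i\setminus X_{i+1}$ and a row $r^i$ that is slack at $y^i$ and tight on $X_{i+1}$. Conversely, given a staircase, the closed sets defined by $\{r^1,\dots,r^{i-1}\}$ for $i=1,\dots,m$ are nonempty and strictly decreasing.

A *schedule* is a real function $f$ on some of the cells, called *active*, with the following properties.

- **(S1)** If an active $S$-cell $c$ conflicts with an active $R$-cell $c'$, then $f(c)\le f(c')$.
- **(S2)** For each active $S$-cell $c$ and each neighbour of its node, there is a compatible active $S$-cell $c'$ at that neighbour with $f(c')\ge f(c)$.
- **(S3)** For each active $R$-cell $c$ and each neighbour of its node, there is a compatible active $R$-cell $c'$ at that neighbour with $f(c')\le f(c)$.

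An active $S$-cell is *critical* if it conflicts with an active $R$-cell of the same value.

**Lemma 3.** *The largest number of distinct values that a schedule takes on its critical cells is $\rho(t)+1$.*

*Proof.* Given a staircase of length $m$, activate the cells that it uses. For $S$-cells $c$ and $R$-cells $c'$, set
$$f(c)=\max\{j:y^j\text{ uses }c\},\qquad f(c')=\min\{i:r^i\text{ uses }c'\}.$$
The runs $y^{f(c)}$ and $r^{f(c')}$ supply the cells required by (S2) and (S3). If $c$ and $c'$ conflict, then $r^{f(c')}$ is slack at $y^{f(c)}$, so $f(c)\le f(c')$. This is (S1).

For each $i$, the runs $y^i$ and $r^i$ use conflicting cells $c$ and $c'$. Then $i\le f(c)\le f(c')\le i$. Hence all of $1,\dots,m$ are values of critical cells.

Conversely, let a schedule take the values $\lambda_1<\dots<\lambda_m$ on critical cells. For each $i$, take a conflicting pair with common value $\lambda_i$. Starting from its $S$-cell, apply (S2) along every edge, moving away from its node. As $t$ is a tree, this yields a solution $y^i$ all of whose cells have value at least $\lambda_i$. In the same way, (S3) extends the $R$-cell to a row $r^i$ all of whose cells have value at most $\lambda_i$.

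By (4), $r^i$ is slack at $y^i$. If $r^i$ is slack at $y^j$, then (4) and (S1) give $\lambda_j\le\lambda_i$, so $j\le i$. Thus we have a staircase of length $m$. ∎

**Lemma 4.** *The instances with $\rho(t)=\delta(t)$ form an effectively regular set.*

*Proof.* The *block* at $v$ consists of the active cells at $v$ and at its children. A *pattern* specifies the active cells and a total preorder on each block. We require that, for each child $u$ of $v$, the preorders at $u$ and $v$ agree on the cells at $u$. Blocks have bounded size, so a pattern is a labelling.

Every real function on a set of cells induces a pattern. Conditions (S1)–(S3) and criticality compare only cells in a common block, so they depend only on the pattern. Call two cells *linked* if they are joined by a sequence of ties within blocks. Linked cells have equal values under every function that induces the pattern.

Conversely, every pattern is induced by a function that takes equal values *only* on linked cells. To construct it, process the nodes from the root downwards. When we reach $v$, the cells at its children have no values yet. Unless $v$ is the root, the cells at $v$ do have values, and these respect the preorder at $v$. Give each tie class of the block that contains an already valued cell that cell's value. Give every other class a real number never used before, in the position required by the preorder. Each value is introduced once and spreads only along ties, as required.

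By Lemma 3 it follows that
$$\rho(t)+1=\max|M|, \tag{5}$$
where the maximum is over all patterns satisfying (S1)–(S3) and all sets $M$ of pairwise unlinked critical cells. Being linked is a reachability condition, so these requirements are expressible in MSO.

Let $\mathcal L$ be the set of instances labelled with such a pattern, such a set $M$, the truth values of the formulas defining $\delta$, and a mark on the root. This set is regular. The quantity $\delta(t)+1-|M|$ is a sum of letter weights. By (3) and (5), it is nonnegative on $\mathcal L$. By Lemma 1(3), its zero set in $\mathcal L$ is effectively regular. Forgetting the labels leaves exactly the instances with $\rho(t)=\delta(t)$. ∎

### 4.4 FIP is Decidable (Proof of Theorem 1)

The sets $\Theta_F$ give the required partition of $\Theta_{\rm val}$. Fix $\theta\in\Theta_F$. By Proposition 1 and (3), an instance $t$ is $\delta$-ideal exactly when it has no broken diamond and $\rho(t)=\delta(t)$. Lemmas 2 and 4 give an automaton for these two conditions, and it depends only on $F$.

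The answer to FIP is yes exactly when $\Theta_{\rm val}=\Theta$ and each of these automata accepts all of $\mathcal T$. Both conditions are decidable. ∎

### 4.5 From Trees to Graphs (Proof of Theorem 2)

We use the standard encoding of graphs by terms [7]. For each $k$ there is a computable regular set of trees $t$ encoding exactly the nonempty graphs $G(t)$ of width at most $k$. The vertices of $G(t)$, and for treewidth also its edges, correspond to distinct nodes of $t$. Every CMSO formula on $G(t)$ translates effectively into an equivalent MSO formula on $t$.

Let $\mathcal T$ consist of the trees with $G(t)\in\mathcal G$, with the nodes that carry variables marked. A solution is a 0/1 labelling. A row is a labelling that records its scheme, its sets $X_j$, and the root, to which the constant $c$ is charged. This is a regular family, and $\delta$ becomes a count on trees. Theorem 1 gives part 1.

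If the rows are valid, Theorem 1 gives an automaton for the $\delta$-ideal instances. The marks are determined by the term and can be projected away. For fixed $k$, a term for $G$ whose width is bounded by a computable function of $k$ can be found in cubic time [1, 22]. We run the automaton for that width on this term. The last assertion is an inclusion test between two regular sets. ∎

## 5 Explicit Programs of Bounded Treewidth

*Proof of Theorem 3.* Compute a rooted tree decomposition with bags $B_v$ of size at most $\kappa=O(k+1)$ and at most two children per node [15]. The support of every row lies in a bag.

Let $S=P\cap\{0,1\}^n$. Standard dynamic programming finds the restriction of $S$ to every bag. If $S=\emptyset$, we only need to test whether $P$ is empty. Otherwise put
$$Q_v=\operatorname{conv}(S|_{B_v}),\qquad P'=\{z:z|_{B_v}\in Q_v\ \ \forall v\}.$$
Then $\operatorname{conv}S\subseteq P'\subseteq P$. Enumeration gives a linear description of each $Q_v$ in time $2^{O(\kappa^2)}$, and linear programming then tests whether $P=P'$. If not, $P$ is not integral. So assume that $P=P'$.

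Let $U_v$ be the union of the bags in the subtree of $v$. Let $P_v\subseteq\mathbb R^{U_v}$ be defined by the conditions $z|_{B_u}\in Q_u$ for $u$ in that subtree. For adjacent nodes $u$ and $v$, the polytopes $Q_u$ and $Q_v$ have the same projection onto $B_u\cap B_v$. Every point of $P_v$ therefore extends, bag by bag, to a point of $P$. Thus $P_v$ is a coordinate projection of $P$, and $P$ is integral if and only if every $P_v$ is.

**States.** For $z\in P_v$, let $W_v(z)$ be the projection onto $B_v$ of the linear space
$$\{d:z\pm\varepsilon d\in P_v\text{ for some }\varepsilon>0\}.$$
The *state* of $z$ is the pair $(z|_{B_v},W_v(z))$.

Points of $Q_v$ and of the children's polytopes $P_u$ glue to a point of $P_v$ exactly when they agree on each $B_u\cap B_v$. Directions glue in the same way. Hence $d\in W_v(z)$ if and only if both of the following hold:

- $z|_{B_v}\pm\varepsilon d\in Q_v$ for some $\varepsilon>0$;
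- for each child $u$, the vector $d$ agrees on $B_u\cap B_v$ with a vector of $W_u(z|_{U_u})$.

So the state at $v$ is determined by $z|_{B_v}$ and the states at the children.

Call a state $(\xi,W)$ *good* if $\xi+W$ is the affine hull of a set of binary points. The space $\xi+W$ is the projection of the affine hull of the smallest face of $P_v$ containing $z$. If $P$ is integral, all states are therefore good. Only $2^{O(\kappa^2)}$ spaces $W$ occur in good states.

**The algorithm.** Let $\Lambda$ be the set of vectors that are the unique solution of a linear system with at most $2\kappa+3$ equations and all data in $\{0,\pm1\}$. Such a system has at most $2\kappa+3$ unknowns. Put
$$Z_v=Q_v\cap\{N\lambda:\lambda\in\Lambda,\ N\text{ a 0/1 matrix with rows indexed by }B_v\}.$$
This set has $2^{O(\kappa^2)}$ elements. Call $z\in P_v$ *simple* if $z|_{B_u}\in Z_u$ throughout the subtree of $v$.

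Working upwards from the leaves, compute the states of all simple points, storing each $W$ by its reduced echelon basis. Reject as soon as a state is not good, and accept if this never happens. Before a rejection, every completed table has $2^{O(\kappa^2)}$ entries of length $\kappa^{O(1)}$. This gives the stated running time. If $P$ is integral, the algorithm accepts.

**Nonintegral programs are rejected.** Choose $v$ such that $P_v$ is not integral but $P_u$ is integral for each child $u$. Let $z$ be a fractional vertex of $P_v$. Write $z|_{B_v}$ and each $z|_{U_u}$ as a convex combination, with positive multipliers, of affinely independent binary points of $Q_v$ and $P_u$, respectively. Let $\lambda$ list these at most three groups of multipliers.

Consider the equations saying that each group sums to one and that the combinations agree on each $B_u\cap B_v$. There are at most $2\kappa+3$ of them, with data in $\{0,\pm1\}$. Their solutions near $\lambda$ map affinely and injectively into $P_v$. Since $z$ is a vertex, $\lambda$ is the only solution. Hence $\lambda\in\Lambda$, and $z$ is simple. Its state is $(z|_{B_v},\{0\})$.

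Suppose that this state is good, so that $z|_{B_v}$ is binary. Then every binary point used above agrees with $z$ on its coordinates in $B_v$. Putting weight one on a single point of each group therefore solves the equations. By uniqueness, $z$ is binary, a contradiction. So the algorithm rejects. ∎

## 6 Conclusions

For finite-state formulations of known dimension, one algorithm proves or refutes idealness for all sizes and all parameter values. Theorem 4 shows that neither the dimension nor the finite-state description of the solutions can simply be omitted.

The automata of Section 4 can be very large, and we make no claim about their practical performance. It would be useful to find a direct construction for local rows along the lines of Section 5. We also do not know whether the exponent $k^2$ in Theorem 3 is necessary. Finally, models with variables for every pair of objects, such as packing $N$ rectangles, have unbounded treewidth and are not covered as $N$ grows. It remains open whether their symmetry can take the place of bounded width.

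## Appendix A: Proof of Theorem 4

*Proof of part 1.* Post's correspondence problem [24] gives finitely many pairs $(\alpha_\sigma,\beta_\sigma)$ of nonempty words over two symbols. It asks whether
$$\alpha_{\sigma_1}\cdots\alpha_{\sigma_T}=\beta_{\sigma_1}\cdots\beta_{\sigma_T}$$
for some nonempty word $\sigma_1\cdots\sigma_T$, and it is undecidable. Take the symbols to be the digits 2 and 3, and write $[\alpha]$ for the integer with decimal expansion $\alpha$.

For the instance $\sigma_1\cdots\sigma_T$, use binary variables $\lambda_i,x_i,x_i'$ for $1\le i\le T$. With $x_0=x'_0=0$, impose
$$\lambda_1=\dots=\lambda_T,\qquad x_T=x'_T,$$
$$x_i=10^{|\alpha_{\sigma_i}|}x_{i-1}+[\alpha_{\sigma_i}]\lambda_i,\qquad x'_i=10^{|\beta_{\sigma_i}|}x'_{i-1}+[\beta_{\sigma_i}]\lambda_i .$$
Every point of the relaxation is determined by $\lambda_1$, and $\lambda_1\le\frac12$ because $x_1\le1$. The origin is thus the only binary point, and the family is regular.

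We have $x_T=[\alpha_{\sigma_1}\cdots\alpha_{\sigma_T}]\lambda_1$ and $x'_T=[\beta_{\sigma_1}\cdots\beta_{\sigma_T}]\lambda_1$. If the two concatenations differ, the relaxation is the origin. If they agree, it is a nontrivial segment. So all instances are ideal exactly when the correspondence problem has no solution. ∎

The remaining parts use one gadget.

**Lemma 5.** *Let $C$ be a polytope and $\varphi$ an affine function that is integral on its vertices. The polytope*
$$\{(x,y)\in C\times[0,1]:\varphi(x)\le y-\tfrac12\} \tag{6}$$
*has a vertex with $0<y<1$ if and only if $\varphi$ vanishes at a vertex of $C$.*

*Proof.* The vertices of (6) are the surviving vertices of $C\times[0,1]$ and the points where the hyperplane crosses an edge. The only edges containing points with $0<y<1$ are the segments $\{x\}\times[0,1]$ with $x$ a vertex of $C$. Such an edge is crossed in its interior exactly when $|\varphi(x)|<\frac12$. ∎

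*Proof of part 3.* Given a subset-sum instance with positive integers $a_1,\dots,a_n$ and target $b$, define $C$ by $0\le x_i-x_{i-1}\le a_i$, with $x_0=0$. The values of $x_n$ at the vertices of $C$ are the subset sums. With $\varphi=x_n-b$, the program (6) is ideal exactly when $b$ is not a subset sum. Its graph is the path $x_1,\dots,x_n,y$. ∎

*Proof of part 2.* Solvability of a Diophantine equation in nonnegative integers is undecidable [20]. Introduce unknowns for intermediate sums and products, and express products through $2ab=(a+b)^2-a^2-b^2$. This gives a system
$$\ell_h(n_1,\dots,n_m,n_1^2,\dots,n_m^2)=0\qquad(h=1,\dots,e)$$
that is solvable exactly when the equation is. Each $\ell_h$ is affine with integer coefficients. By adding a new unknown, we may assume that $\ell_e=n_m-1$. Let the integer $\gamma$ bound the sum of the absolute coefficients of each $\ell_h$, including its constant term, and put $\beta=4\gamma$.

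Define $C_T$ by the following rows, for $j\le m$, $h\le e$, and $1\le i\le T$:
$$u_{j0}=p_{j0}=q_{j0}=0,\qquad u_{j,i-1}\le u_{ji}\le1,$$
$$p_{ji}=p_{j,i-1}+u_{ji},\qquad q_{ji}=q_{j,i-1}+p_{j,i-1}+p_{ji},$$
$$g_{hT}=\ell_h(p_{1T},\dots,p_{mT},q_{1T},\dots,q_{mT}),\qquad g_{h,i-1}=\beta^h g_{hi}.$$
The variables $u$ determine the others, so $C_T$ is affinely isomorphic to a product of $m$ simplices of dimension $T$. At a vertex, each sequence $u_j$ consists of zeros followed by $n_j$ ones, where $n_j\in\{0,\dots,T\}$ is arbitrary. There $p_{jT}=n_j$ and $q_{jT}=n_j^2$.

Let $\varphi=\sum_h g_{h0}$. At the vertex indexed by $(n_1,\dots,n_m)$,
$$\varphi=\sum_{h=1}^e\ell_h\cdot(\beta^T)^h,\qquad\text{where }|\ell_h|\le\gamma T^2<\beta^T .$$
So $\varphi$ is an integer with the sign of the last nonzero $\ell_h$, and it vanishes exactly when all the $\ell_h$ do.

Now form the program (6), placing $y$ in period $0$. It is time-invariant and has one binary variable. At the vertex with all $n_j=0$ we have $\varphi\le-1$, so the added row is strict there. The relaxation therefore has dimension $mT+1$. By Lemma 5, it is ideal for every $T$ exactly when the Diophantine equation has no solution. ∎
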